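# Well-posedness of the Schrödinger bridge problem with incomplete information: optimal sets, uniqueness and sharp stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete Schrödinger bridge problem in which only some states are observed and the total mass is unknown. Mascherpa, Molnö, Kallesøe and Karlsson showed that, for regular data, any two optimal solutions differ by an unobservable direction, so that observability implies uniqueness. We determine the optimal set exactly for all feasible data, and find that observability alone ensures neither uniqueness nor uniform stability. The exact condition is nondegeneracy of an explicit polytope built from the prior and the sensor locations. It is equivalent to uniqueness for all data, to uniform continuity on regular data, and to a global Hölder estimate with exponent 1/2, which is the best possible exponent. We also prove a Lipschitz bound for errors in the prior. Deciding the condition is coNP-complete, but for generic transition probabilities it reduces to a maximum flow computation.

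## I. Introduction

A Schrödinger bridge is the evolution of a population that agrees with given observations and is closest, in relative entropy, to a prior Markov model. When complete marginals are observed, the solution is unique and is obtained by rescaling the prior [4], [15]. Its dependence on the marginals has also been quantified, see for example [5], [7], [21].

In a network with few sensors, only a few entries of each marginal are known. This situation was studied in [17], with a known initial distribution, in order to track pollution in water networks. Mascherpa, Molnö, Kallesøe and Karlsson [18] let the initial distribution and the total mass be unknown, so that locating the source becomes part of the problem. Their structure theorem [18, Theorem 2] assumes that some feasible plan uses every transition allowed by the prior. It states that two optimal plans can then differ only by the propagation of an unobservable initial vector. In particular, observability gives uniqueness. Sensitivity to sensor and model errors is left open in [18].

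The regularity assumption fails as soon as a sensor reads zero at a time when the prior could have brought mass to it. This is the normal state of a sensor before a contaminant arrives. It is therefore important to understand all feasible data, and to have estimates that remain valid as the data approach the boundary of the feasible set.

In this work we cut each trajectory at its visits to the sensors. This turns the problem into a matrix scaling problem coupled to the fit of a nonnegative linear model. Both parts have a history. Eldesoukey and Georgiou [8] used first-arrival probabilities for bridges with absorbing states and a known initial law, and the first-arrival matrix appears as an auxiliary observability matrix in the appendix of [18]. The linear fit is the likelihood problem of emission tomography [20] and of mixture models [14]. In that literature it is known that identifiability and uniqueness of the estimate are different questions [16], and there are rank tests for a given sample [10]. The sets of data with a given estimate are described in [2], by polytopes related to the one used below. In our problem the vector to be fitted is itself unknown, since mass can pass several sensors.

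We obtain the following results.

1. We describe the optimal set exactly for every feasible data set (Theorem 1). This removes the regularity assumption from the structure theorem of [18] and supplies its converse.
2. We prove a stability inequality for any two feasible data sets, with absolute constants (Theorem 2), and a Lipschitz bound for errors in the prior (Proposition 2).
3. We show that uniqueness for all data, uniform continuity on regular data and global 1/2-Hölder continuity are all equivalent to nondegeneracy of one polytope (Theorem 3). Observability is nondegeneracy at a single point of that polytope.
4. We show that this condition is coNP-complete to decide, even for observable systems, and that generically it is equivalent to the existence of disjoint paths from the sources to the sensors (Theorem 4).

Section II collects notation and a classical lemma. Section III reduces the problem and determines the optimal set. Section IV treats stability and well-posedness, Section V the verification of a sensor configuration, and Section VI concludes. Two proofs are deferred to the appendices.

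## II. Background

### A. Notation

We write $\odot$ for the entrywise product, $\mathbf 1$ for a vector of ones, $|z|$ for the entrywise absolute value, and $\|\cdot\|$ for the entrywise $\ell^1$ norm of a vector or matrix. For index sets $S$ and $I$, the matrix $H_S$ consists of the rows of $H$ in $S$, and $H_{S,I}$ of the columns of $H_S$ in $I$.

For nonnegative scalars or arrays,
$$
\mathcal D(p|q)=\sum_j\Big(p_j\log\frac{p_j}{q_j}-p_j+q_j\Big).
$$
A term equals $q_j$ if $p_j=0$, and $+\infty$ if $p_j>0=q_j$. This function is jointly convex and lower semicontinuous. From $\log x\le x-1$ we get $\mathcal D(p|q)\ge\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. The Cauchy–Schwarz and triangle inequalities then show that $\mathcal D(p|q)\le\varepsilon$ implies
$$
\|p-q\|\le\big(\sqrt{\|p\|}+\sqrt{\|q\|}\big)\sqrt\varepsilon\le 2\sqrt{\|p\|\varepsilon}+\varepsilon. \tag{1}
$$

### B. Fitting a nonnegative linear model

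Let $H$ be a nonnegative matrix without zero rows, and define
$$
s(w)=H^\top(\mathbf 1-w),\qquad W=\{w:\ w\ge0,\ s(w)\ge0\}. \tag{2}
$$
The set $W$ is a compact polytope containing $\mathbf 1$.

For $y,\eta\ge0$ with $\mathcal D(y|H\eta)<\infty$, the *ratio* of $(\eta,y)$ is the vector $w$ with $w_b=y_b/(H\eta)_b$ if $y_b>0$, and $w_b=0$ otherwise. Thus $y=w\odot H\eta$. The following optimality condition is classical [14], [20].

**Lemma 1.** *Such a vector $\eta$ minimizes $\mathcal D(y|H\,\cdot)$ over the nonnegative orthant if and only if the ratio satisfies $w\in W$ and $s(w)^\top\eta=0$. In that case $\mathbf 1^\top H\eta=\mathbf 1^\top y$.*

*Proof.* The function is convex and its gradient at $\eta$ is $s(w)$. Moreover, $s(w)^\top\eta=\mathbf 1^\top H\eta-\mathbf 1^\top y$. ∎

## III. Problem Formulation and Properties

Let $A_0,\dots,A_{T-1}$ be row-stochastic $n\times n$ matrices. Sensors are placed at a set $\pi$ of $k$ states, and the matrix $C$ selects these coordinates. Let $U$ be a set of $d\ge1$ unobserved states, the candidate *sources*. Given data $\rho=(\rho_0,\dots,\rho_T)$, we consider
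$$
\begin{aligned}
\min_{M_0,\dots,M_{T-1}\ge0}\quad& J(M)=\sum_{t=0}^{T-1}\mathcal D\big(M_t\,|\,\operatorname{diag}(M_t\mathbf 1)A_t\big)\\
\text{subject to}\quad& CM_t\mathbf 1=\rho_t\quad(0\le t<T),\qquad CM_{T-1}^\top\mathbf 1=\rho_T,\\
&M_t\mathbf 1=M_{t-1}^\top\mathbf 1\quad(1\le t<T),\\
&(M_0\mathbf 1)_i=0\quad(i\notin\pi\cup U).
\end{aligned}\tag{3}
$$
When $U$ contains all unobserved states, this is exactly the problem of [18]. A smaller $U$ allows one to exclude, for instance, states downstream of all sensors.

A plan $M$ is *feasible* if it satisfies the constraints and $J(M)<\infty$. Its *source vector* is $\eta=(M_0\mathbf 1)_U$. The data are *feasible* if a feasible plan exists.

The time-expanded graph has an arc $(t,i)\to(t+1,j)$ whenever $(A_t)_{ij}>0$. Let $\Gamma$ be the part of it that is reachable from $\{0\}\times(\pi\cup U)$. Feasible plans are flows on $\Gamma$, so we only consider data that vanish outside $\Gamma$.

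**Definition 1.** The data are *regular* if some feasible plan is positive on every arc of $\Gamma$. The system is *observable* if $\mu_0=0$ is the only vector supported on $U$ for which $\mu_{t+1}=A_t^\top\mu_t$ gives $C\mu_t=0$ for all $0\le t\le T$.

When $U$ contains all unobserved states, this is the observability condition of [18], and the regularity assumption of [18] implies ours.

Let $\rho^\circ$ be the data produced by the prior from unit mass at each state of $\pi\cup U$. For feasible $\rho$ and $\sigma>0$, the data $\rho+\sigma\rho^\circ$ are regular.

### A. Reduction to the sensor nodes

A *sensor node* is a node $a=(t,i)$ of $\Gamma$ with $i\in\pi$, and $\rho_a$ denotes its reading. Let $V_{\rm out}$ be the set of sensor nodes with $t<T$, and $V_{\rm in}$ the set of those with $t>0$. An *origin* is an element of $V_{\rm out}$ or a source node $(0,i)$, $i\in U$.

An *excursion* is a path in $\Gamma$ that leaves an origin and stops as soon as it reaches a sensor node or time $T$. If it stops at an unobserved node, we say that it ends at $\partial$. Its weight $R(\gamma)$ is the product of the prior probabilities of its arcs. The weights of the excursions from any one origin sum to one.

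Let $E\subseteq V_{\rm in}$ be the set of sensor nodes at which some excursion from a source ends. Define
$$
\begin{aligned}
H_{bi}&=\sum_{\gamma:\,i\to b}R(\gamma), && b\in E,\ i\in U,\\
G_{ab}&=\sum_{\gamma:\,a\to b}R(\gamma), && a\in V_{\rm out},\ b\in V_{\rm in}\cup\{\partial\}.
\end{aligned}
$$
So $H_{bi}$ is the probability that a particle from source $i$ is first seen at $b$. The matrix $G$ is row-stochastic, $H$ has no zero row, and $H^\top\mathbf 1\le\mathbf 1$. From now on $s$ and $W$ refer to this $H$. Vectors indexed by $E$ are extended by zero to $V_{\rm in}$ unless stated otherwise.

The outputs $g$ of the prior started from $z\in\mathbb R^U$ vanish at time $0$ and satisfy $g_b=(Hz)_b+\sum_a g_aG_{ab}$. Since $G_{ab}>0$ only if $a$ is earlier than $b$, we have $g=0$ if and only if $Hz=0$. Hence *$\ker H$ is the unobservable subspace*.

A triple $\xi=(\eta,y,N)\ge0$, with $\eta\in\mathbb R^U$, $y\in\mathbb R^E$ and $\operatorname{supp}N\subseteq\operatorname{supp}G$, is *admissible* for $\rho$ if
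$$
\sum_bN_{ab}=\rho_a\quad(a\in V_{\rm out}),\qquad y_b+\sum_aN_{ab}=\rho_b\quad(b\in V_{\rm in}). \tag{4}
$$
Here $y_b$ is the part of the reading at $b$ that has not been seen before. The reduced problem is
$$
\min_{\xi\text{ admissible}}\ \Phi(\xi)=\mathcal D(y|H\eta)+\mathcal D\big(N\,|\,\operatorname{diag}(N\mathbf 1)G\big). \tag{5}
$$

Given masses $f(\gamma)\ge0$ on the excursions, let $M[f]$ be the plan that assigns to each arc the total mass of the excursions using it. For a triple of finite cost, let $w$ be its ratio, put $w_\partial=1$, and set
$$
f_\xi(\gamma)=
\begin{cases}
\eta_iR(\gamma)w_b,&\gamma:i\to b,\ i\in U,\\
N_{ab}R(\gamma)/G_{ab},&\gamma:a\to b,\ a\in V_{\rm out}.
\end{cases}\tag{6}
$$

**Proposition 1.** *The data are feasible if and only if an admissible triple exists. In that case (3) and (5) attain the same minimum. The optimal plans are exactly the plans $M[f_\xi]$ with $\xi=(\eta,y,N)$ a minimizer of (5), and such a plan has source vector $\eta$.*

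*Proof.* See Appendix I. ∎

### B. The optimal set

Fix feasible data $\rho$ and a minimizer $\xi^*=(\eta^*,y^*,N^*)$ with ratio $w^*$. Put $m=\|\rho\|$ and $S=\operatorname{supp}y^*=\operatorname{supp}w^*$. By Lemma 1, $w^*\in W$. For $\eta\ge0$ define the residual
$$
r(\eta)=\|w^*\odot H\eta-y^*\|+s(w^*)^\top\eta. \tag{7}
$$
Both terms are nonnegative and vanish at $\eta^*$.

Without regularity, Lagrange multipliers for (4) need not exist. The next estimate is proved without them.

**Lemma 2.** *If $\xi=(\eta,y,N)$ is admissible for $\rho$ and $\Phi(\xi)\le\Phi(\xi^*)+\varepsilon$, then*
$$
\|y-y^*\|\le\|N-N^*\|\le2\sqrt{m\varepsilon},\qquad r(\eta)\le8\sqrt{m\varepsilon}+3\varepsilon .
$$

*Proof.* Let $v=H\eta$ and $\xi^\tau=(1-\tau)\xi^*+\tau\xi$ for $0<\tau<1$. Each scalar term of $\Phi$ has the form $\mathcal D(p|q)$, with $(p,q)$ linear in the triple. Terms with $q^\tau=0$ vanish on the whole segment and can be omitted. For the others, with $\omega=p^\tau/q^\tau$,
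$$
(1-\tau)\mathcal D(p^*|q^*)+\tau\mathcal D(p|q)-\mathcal D(p^\tau|q^\tau)
=(1-\tau)\mathcal D(p^*|\omega q^*)+\tau\mathcal D(p|\omega q).
$$
Since $\Phi(\xi^\tau)\ge\Phi(\xi^*)$, the left sides sum to at most $\tau\varepsilon$. Hence the terms $\mathcal D(p|\omega q)$ sum to at most $\varepsilon$.

For an entry of $N$ we have $q=q^*=\rho_aG_{ab}$, so $\omega q=N^\tau_{ab}$. For $b\in S$ we have $\omega\to w_b^*$ as $\tau\to0$. Lower semicontinuity gives
$$
\mathcal D(N|N^*)+\mathcal D\big(y_S\,|\,(w^*\odot v)_S\big)\le\varepsilon .
$$
The arrays $N$, $N^*$ and $y$ each have mass at most $m$. With $\beta=2\sqrt{m\varepsilon}+\varepsilon$, inequality (1) yields
$$
\|N-N^*\|\le2\sqrt{m\varepsilon},\qquad\|(y-w^*\odot v)_S\|\le\beta .
$$
By (4), $\|y-y^*\|\le\|N-N^*\|$.

If $v\ne0$, multiplying $\eta$ by $\|y\|/\|v\|$ preserves admissibility and lowers $\Phi$ by $\mathcal D(\|y\|\,|\,\|v\|)$. This quantity is therefore at most $\varepsilon$, and $\|v\|-\|y\|\le\beta$ by (1). The last inequality is trivial if $v=0$. Consequently,
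$$
\begin{aligned}
\|w^*\odot v-y^*\|&\le\beta+\|(y-y^*)_S\|,\\
s(w^*)^\top\eta&=(\|v\|-\|y\|)+\sum_{b\in S}(y_b-w_b^*v_b)+\sum_{b\notin S}y_b\\
&\le2\beta+\|(y-y^*)_{E\setminus S}\|.
\end{aligned}
$$
Adding these gives $r(\eta)\le3\beta+2\sqrt{m\varepsilon}$. ∎

**Theorem 1 (The optimal set for arbitrary data).** *Let $\rho$ be feasible. All minimizers of (5) have the same $y^*$, $N^*$ and $w^*$. The set of optimal source vectors is*
$$
\begin{aligned}
\mathcal S(\rho)&=\{\eta\ge0:\ r(\eta)=0\}\\
&=\{\eta^*+z\ge0:\ H_Sz=0,\ \mathbf 1^\top Hz=0\}.
\end{aligned}\tag{8}
$$
*The map $\eta\mapsto M[f_{(\eta,y^*,N^*)}]$ is an affine bijection from $\mathcal S(\rho)$ onto the set of optimal plans. If $\rho$ is regular, then*
$$
\mathcal S(\rho)=\{\eta^*+z\ge0:\ Hz=0\}. \tag{9}
$$

*Proof.* By Lemma 2 with $\varepsilon=0$, every minimizer has $y=y^*$, $N=N^*$ and $r(\eta)=0$.

Write $\eta=\eta^*+z$. The first term of (7) vanishes if and only if $H_Sz=0$. In that case the second term equals $\mathbf 1^\top H\eta-\mathbf 1^\top y^*=\mathbf 1^\top Hz$. So the two sets on the right of (8) coincide, and the ratio is $w^*$ throughout them.

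Conversely, $\mathcal D(y^*|H\eta)$ depends on $\eta$ only through $H_S\eta$ and $\mathbf 1^\top H\eta$. Hence every element of these sets is optimal. The statement about plans follows from Proposition 1, since (6) is affine in $\eta$ when $w$ and $N$ are fixed.

Now let $\rho$ be regular. Decomposing a positive feasible plan into excursions, as in Appendix I, gives an admissible triple $\xi$ of finite cost with $y>0$. Suppose that some optimal $\eta$ has $(H\eta)_b>0$ for some $b\notin S$. Move from the corresponding minimizer towards $\xi$ with step $\tau$. The $b$-th term of the first divergence in (5) changes by $y_b\tau\log\tau+O(\tau)$. By convexity, every other term increases by at most $O(\tau)$. This contradicts optimality for small $\tau$.

Thus $H\eta$ vanishes outside $S$ for every optimal $\eta$, and (8) becomes (9). ∎

Theorem 2 of [18] gives the inclusion "$\subseteq$" in (9). Formula (8) shows what changes for general data: the rows of $H$ outside $S$ act only through their sum.

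**Corollary 1.** *The optimal plan for feasible $\rho$ is unique if and only if there is no $z\ne0$ with $H_Sz=0$, $\mathbf 1^\top Hz=0$, and $z_i\ge0$ whenever $\eta_i^*=0$. It is unique for all regular data if and only if the system is observable.*

*Proof.* The first statement is (8), and (9) shows that observability suffices for the second. For $\rho^\circ$, the vector $\eta^*=\mathbf 1$ is optimal, with cost zero. So is $\mathbf 1+z$ for every small $z\in\ker H$. ∎

Our examples are *one-step networks*. These have $T=1$ and absorbing sensor states. Every unobserved state is a source, and source $i$ moves to sensor $b$ with probability $H_{bi}$, where $H$ is column-stochastic. Then (4) forces $y=\rho_1-\rho_0$. We take $\rho_0=\mathbf 1$, so that the data are regular exactly when $y>0$.

**Example 1 (Observable, but not well posed).** Let
$$
H=\frac12\begin{bmatrix}1&1\\1&0\\0&1\end{bmatrix},\qquad y=(2,\alpha_1,\alpha_2)^\top,\quad\alpha_1,\alpha_2\ge0 .
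$$
The system is observable and all readings are positive. For $\alpha_1=\alpha_2=0$, every $\eta\ge0$ with $\eta_1+\eta_2=2$ is optimal. Otherwise the optimum is
$$
\eta=\frac{2+\alpha_1+\alpha_2}{\alpha_1+\alpha_2}\,(\alpha_1,\alpha_2)^\top .
$$
Hence two regular data sets can be arbitrarily close and still attribute almost all of the mass to different sources.

## IV. Stability and Well-Posedness

The condition that excludes Example 1 concerns the polytope $W$, which does not depend on the data.

**Definition 2.** For $w\in W$, let
$$
\kappa(w)=\min_{\|z\|=1}\Big(\|w\odot Hz\|+s(w)^\top|z|\Big),\qquad\kappa_*=\min_{w\in W}\kappa(w).
$$
We call $W$ *nondegenerate* if $\kappa_*>0$.

The minima exist by compactness. We have $\kappa(w)=0$ exactly when a nontrivial combination of the columns of $H$ with $s_i(w)=0$ vanishes on $\operatorname{supp}w$. So this is nondegeneracy in the sense of linear programming: at every point of $W$, the active inequalities in (2) have linearly independent gradients.

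Since $s(\mathbf 1)=0$, observability means $\kappa(\mathbf 1)>0$. In Example 1, $\kappa$ vanishes at $w=(2,0,0)^\top$. Taking for $z$ a coordinate vector shows that always $\kappa(w)\le1$.

Since $\eta_i^*=0$ whenever $s_i(w^*)>0$, we have $s(w^*)^\top|\eta-\eta^*|=s(w^*)^\top\eta$ for $\eta\ge0$. Therefore
$$
\kappa(w^*)\,\|\eta-\eta^*\|\le r(\eta)\qquad\text{for all }\eta\ge0. \tag{10}
$$

### A. Sensor errors

**Theorem 2 (Stability).** *Let $\rho$ and $\rho'$ be feasible, with $m=\|\rho\|$ and $\delta=\|\rho-\rho'\|$. Let $M^*$ and $M'$ be any optimal plans for them, with source vectors $\eta^*$ and $\eta'$. Let $w^*$ and $r$ be the ratio and residual for $\rho$. Then*
$$
\kappa(w^*)\,\|\eta'-\eta^*\|\le r(\eta')\le19\sqrt{m\delta}+9\delta, \tag{11}
$$
$$
\max_t\|M_t'-M_t^*\|\le\|\eta'-\eta^*\|+29\sqrt{m\delta}+(2kT+11)\delta. \tag{12}
$$
*Moreover, even if $\kappa(w^*)=0$, there is a constant $L_\rho$, independent of $\rho'$ and $M'$, such that*
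$$
\operatorname{dist}(\eta',\mathcal S(\rho))\le L_\rho\big(\sqrt{m\delta}+\delta\big). \tag{13}
$$

The proof exchanges a circulation between the two optimizers. This device is familiar from network flows with separable convex costs [11]. Our cost is not separable, because $\eta$ couples the entries of $y$, and we have to bound the loss that this causes.

*Proof.* Let $\xi^*=(\eta^*,x^*)$ and $\xi'=(\eta',x')$ be the corresponding minimizers of (5), where $x=(y,N)$.

*Step 1: decomposition.* Consider a graph whose vertices are $\partial$ and disjoint copies of $V_{\rm out}$ and $V_{\rm in}$. It has at most $2kT+1$ vertices. Regard $N_{ab}$ as a flow on the arc $a\to b$, and $y_b$ as a flow on the arc $\partial\to b$.

Put $\Delta\rho=\rho'-\rho$. By (4), the net outflow of $x'-x^*$ is $\Delta\rho_a$ at $a\in V_{\rm out}$, it is $-\Delta\rho_b$ at $b\in V_{\rm in}$, and it is $\mathbf 1^\top\Delta\rho_T-\mathbf 1^\top\Delta\rho_0$ at $\partial$. The absolute values of these numbers sum to at most $2\delta$.

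Reverse the arcs on which $x'-x^*$ is negative and apply the flow decomposition theorem [1, Section 3.5]. It writes a nonnegative flow as a sum of flows on cycles and on simple paths from vertices of positive net outflow to vertices of negative net outflow. We obtain
$$
x'-x^*=c+p,
$$
where $c$ is a circulation and $p$ is a sum of simple path flows of total weight at most $\delta$. On each arc, $c$ and $p$ are zero or have the sign of $x'-x^*$. A simple path has at most $2kT$ arcs, and at most two of them meet $\partial$. Hence the $y$- and $N$-components of $p$ satisfy
$$
\|p_y\|\le2\delta,\qquad\|p_N\|\le2kT\delta. \tag{14}
$$

*Step 2: exchange.* Denote averages of the two minimizers by a bar, and set
$$
\begin{aligned}
\zeta&=(\bar\eta,\,x^*+c/2)=(\bar\eta,\,\bar x-p/2),\\
\zeta'&=(\bar\eta,\,x'-c/2)=(\bar\eta,\,\bar x+p/2).
\end{aligned}
$$
The new flows lie entrywise between $x^*$ and $x'$, and $c$ is a circulation. So $\zeta$ is admissible for $\rho$, and $\zeta'$ is admissible for $\rho'$.

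Let $\psi(u)=u\log u$. For a triple admissible for $\rho$, the second term of $\Phi$ equals
$$
\sum_{a,b}\psi(N_{ab})-\sum_{a,b}N_{ab}\log G_{ab}-\sum_a\psi(\rho_a).
$$
Replacing $(\xi^*,\xi')$ by $(\zeta,\zeta')$ moves each pair of entries towards each other and preserves their sum. By convexity of $\psi$, the sum of the two second terms does not increase.

The first terms of $\Phi(\zeta)$ and $\Phi(\zeta')$ add up to
$$
2\mathcal D(\bar y|H\bar\eta)+\sum_{b\in E}\big[\psi(\bar y_b-p_b/2)+\psi(\bar y_b+p_b/2)-2\psi(\bar y_b)\big].
$$
Here $|p_b|\le|y_b'-y_b^*|\le2\bar y_b$. The bracket is convex in $p_b$, vanishes at $0$, and equals $2\bar y_b\log2$ at $\pm2\bar y_b$. It is therefore at most $|p_b|\log2$. Joint convexity gives $2\mathcal D(\bar y|H\bar\eta)\le\mathcal D(y^*|H\eta^*)+\mathcal D(y'|H\eta')$. With (14), we conclude that
$$
\Phi(\zeta)+\Phi(\zeta')\le\Phi(\xi^*)+\Phi(\xi')+\varepsilon,\qquad\varepsilon=2\delta\log2 .
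$$
Since $\Phi(\zeta')\ge\Phi(\xi')$, it follows that $\Phi(\zeta)\le\Phi(\xi^*)+\varepsilon$.

*Step 3: source vectors.* Apply Lemma 2 to $\zeta$. By (7), $r(\bar\eta)=r(\eta')/2$, so
$$
r(\eta')\le16\sqrt{m\varepsilon}+6\varepsilon\le19\sqrt{m\delta}+9\delta,
$$
$$
\|c_y\|\le\|c_N\|\le4\sqrt{m\varepsilon}\le5\sqrt{m\delta}. \tag{15}
$$
Together with (10), this proves (11). Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear constraints. For the polyhedron $\mathcal S(\rho)$ and a point $\eta'\ge0$, that violation is $r(\eta')$. This gives (13).

*Step 4: plans.* An excursion uses at most one arc between times $t$ and $t+1$, so $\|M_t'-M_t^*\|\le\|f_{\xi'}-f_{\xi^*}\|$. By (6), the excursions from sensor nodes contribute $\|N'-N^*\|$ to this norm. For those from sources, use
$$
|\eta_i'w_b'-\eta_i^*w_b^*|\le|\eta_i'-\eta_i^*|\,w_b^*+\eta_i'\,|w_b'-w_b^*| .
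$$
The sum of $R(\gamma)w_b^*$ over the excursions from $i$ is $1-s_i(w^*)\le1$. These excursions thus contribute at most
$$
\|\eta'-\eta^*\|+\|y'-w^*\odot H\eta'\|\le\|\eta'-\eta^*\|+\|y'-y^*\|+r(\eta').
$$
Now (12) follows from (11), (14) and (15). ∎

### B. Uniqueness for all data

**Theorem 3 (Well-posedness).** *The following are equivalent.*

- *(a) Problem (3) has a unique solution for every feasible $\rho$.*
- *(b) The polytope $W$ is nondegenerate.*
- *(c) There is a constant $L$ such that $\max_t\|M_t-M_t'\|\le L\|\rho-\rho'\|^{1/2}$ for all feasible $\rho,\rho'$ of norm at most one and all corresponding optimal plans $M,M'$.*
- *(d) On the regular data of norm at most one, the optimal plan is unique and is a uniformly continuous function of the data.*

*Proof.* If (b) holds, then $\kappa(w^*)\ge\kappa_*>0$ for all data, and (c) follows from (11), (12) and $\delta\le2$. Clearly (c) implies (a) and (d). It remains to show that (a) and (d) both fail when $W$ is degenerate.

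The problem is positively homogeneous in the data. If $H$ is not injective, both statements fail by Corollary 1. So assume that $H$ is injective, and choose $w\in W$ and $z\ne0$ with
$$
w\odot Hz=0,\qquad s(w)\odot z=0 .
$$
Let $\eta^+$ and $\eta^-$ be the positive and negative parts of $z$, so that $z=\eta^+-\eta^-$. We construct nearby data sets with these two source vectors.

For $0<\tau<1$, put $w^\tau=(1-\tau)w+\tau\mathbf 1>0$. Then $s(w^\tau)=(1-\tau)s(w)\ge0$ and $s(w^\tau)^\top\eta^\pm=0$. Extend $w^\tau$ by ones to $V_{\rm in}\cup\{\partial\}$, and define the row-stochastic matrix
$$
Q_{ab}=G_{ab}w_b^\tau/(Gw^\tau)_a .
$$
Let $y^\pm=w^\tau\odot H\eta^\pm$. Define $\rho^\pm$ to be zero at time $0$, and then forward in time by
$$
\rho_b^\pm=y_b^\pm+\sum_a\rho_a^\pm Q_{ab}.
$$
With $N_{ab}^\pm=\rho_a^\pm Q_{ab}$, the triple $\xi^\pm=(\eta^\pm,y^\pm,N^\pm)$ is admissible for $\rho^\pm$.

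By (4), every triple $\xi$ admissible for $\rho^\pm$ satisfies
$$
\begin{aligned}
\Phi(\xi)={}&\mathcal D(y\,|\,w^\tau\odot H\eta)+s(w^\tau)^\top\eta+\mathcal D(N|N^\pm)\\
&+\sum_{b\in V_{\rm in}}\rho_b^\pm\log w_b^\tau-\sum_{a\in V_{\rm out}}\rho_a^\pm\log(Gw^\tau)_a .
\end{aligned}
$$
The second line does not depend on $\xi$. The three terms in the first line are nonnegative and vanish at $\xi^\pm$. They vanish only there, because $N$ determines $y$, $w^\tau>0$, and $H$ is injective. Hence $\mathcal S(\rho^\pm)=\{\eta^\pm\}$ for each $\tau$.

Let $\tau\to0$ along a sequence on which $Q$ converges. The data $\rho^\pm$ are given by the same polynomial in $(y^\pm,Q)$, and $y^+-y^-=\tau Hz\to0$. So $\rho^+$ and $\rho^-$ have a common limit $\rho$. It is feasible, since the limit of $\xi^+$ is admissible for it.

Apply (11) to $\rho$ and $\rho^\pm$ and pass to the limit. This gives $r(\eta^+)=r(\eta^-)=0$. By Theorem 1, both $\eta^+$ and $\eta^-$ are optimal for $\rho$, so (a) fails.

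Finally, fix $\tau$. The data $\rho^\pm+\sigma\rho^\circ$ are regular, and by (13) their optimal source vectors tend to $\eta^\pm$ as $\sigma\to0$. We thus obtain pairs of regular data, in a fixed bounded set and arbitrarily close to each other, whose source vectors are at distance at least $\|z\|/2$. After rescaling, this shows that (d) fails. ∎

Statement (d) involves only regular data. Nondegeneracy is therefore the exact condition for uniform stability even if irregular data are never encountered.

**Example 2 (The exponent 1/2 is optimal).** Consider the one-step network with
$$
H=\begin{bmatrix}1/2&2/3\\1/2&0\\0&1/3\end{bmatrix}.
$$
If exactly one constraint $s_i(w)\ge0$ is active, the $i$-th column does not vanish on $\operatorname{supp}w$, because $(H^\top w)_i=1$. If both are active, then $w_1+w_2=2$ and $2w_1+w_3=3$, so $w$ has at least two positive entries. All $2\times2$ minors of $H$ are nonzero. Hence $W$ is nondegenerate.

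For $0<\tau<1$, put $q=(3-\tau)(1+\tau)$ and
$$
y=\Big(3,\ 1,\ \frac{4\tau^2}{q}\Big)^\top,\qquad\eta=\frac1q\,(12-4\tau,\ 12\tau)^\top .
$$
The ratio is $w=\big(\frac{3-\tau}2,\frac{1+\tau}2,\tau\big)^\top$ and $s(w)=0$, so $\eta$ is optimal by Lemma 1. The data for $\tau$ and $2\tau$ are regular and differ by $O(\tau^2)$, while the values of $\eta_2$ differ by $4\tau+O(\tau^2)$. No exponent larger than $1/2$ is therefore possible in (c).

### C. Model errors

Small relative errors in the transition probabilities have a linear effect on the estimated source.

**Proposition 2.** *Let $\rho$ be feasible, $m=\|\rho\|$, and suppose that $\kappa=\kappa(w^*)>0$. Let $\hat A_t$ be row-stochastic matrices with $e^{-\theta/T}A_t\le\hat A_t\le e^{\theta/T}A_t$ entrywise, where $0\le\theta\le\kappa/36$. Then every optimal source vector $\hat\eta$ for the prior $\hat A$ and the data $\rho$ satisfies*
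$$
\|\hat\eta-\eta^*\|\le1800\,m\,\theta/\kappa^2 .
$$

*Proof.* See Appendix II. ∎

## V. Application to Sensor Configurations

Theorem 3 gives a criterion for a sensor configuration that can be examined before any data are collected. We now determine how hard it is to check.

A *linking* is a family of $d$ node-disjoint excursions, one from each source, all ending at sensor nodes. Its existence depends only on $\Gamma$ and $\pi$, and is decided by one maximum flow computation with unit node capacities.

Degeneracy of general systems of linear inequalities is NP-complete [3], [6]. Part (i) below adapts the subset-sum idea behind such results to the polytopes (2). Part (ii) uses the relation between disjoint paths and generic ranks, which is classical in structural control theory [19].

**Theorem 4 (Verification).**

*(i) Given rational $A_0,\dots,A_{T-1}$ and the sets $\pi,U$, it is coNP-complete to decide whether the conditions of Theorem 3 hold. This remains true for observable one-step networks.*

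*(ii) Fix $\pi$, $U$ and the zero patterns of $A_0,\dots,A_{T-1}$, and let $\mathcal P$ be the set of all priors with these patterns. If there is no linking, no prior in $\mathcal P$ is observable. If there is a linking, the conditions of Theorem 3 hold for all priors outside a proper algebraic subset of $\mathcal P$, and hence for almost all of them.*

*Proof.* (i) The matrix $H$ is computed in polynomial time by propagating the prior and removing the mass that reaches a sensor. A certificate of degeneracy is a pair $S\subseteq E$, $I\subseteq U$ such that the columns of $H_{S,I}$ are dependent and some $w\in W$ satisfies $w_{E\setminus S}=0$ and $s_I(w)=0$. It is checked by a rank computation and a linear program. So the problem is in coNP.

For hardness we use PARTITION, which is NP-complete [9]: given positive integers $a_1,\dots,a_\ell$ with sum $a$, decide whether some subset sums to $a/2$.

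Form a one-step network with sensors $j$ and $j'$ for $1\le j\le\ell$, and sources $0,\dots,\ell$. Source $j\ge1$ moves to sensors $j$ and $j'$ with probability $1/2$ each. Source $0$ moves to sensor $j$ with probability $a_j/a$. If $Hz=0$, the rows $j'$ give $z_j=0$ for $j\ge1$, and then $z_0=0$. So the network is observable.

The polytope $W$ is defined by
$$
w\ge0,\qquad w_j+w_{j'}\le2\quad(1\le j\le\ell),\qquad\sum_ja_jw_j\le a .
$$
Without the last inequality, this is a nondegenerate description of a product $\Pi$ of triangles.

If the hyperplane $\sum_ja_jw_j=a$ contains a vertex of $\Pi$, then $2\ell+1$ inequalities are active at a point of $\mathbb R^{2\ell}$, and $W$ is degenerate. Conversely, a dependence among the active gradients at $w\in W$ must involve the last inequality. Then $\sum_ja_jw_j$ is constant, and equal to $a$, on the smallest face of $\Pi$ containing $w$. That face contains a vertex.

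At the vertices of $\Pi$, the vector $(w_1,\dots,w_\ell)$ ranges over $\{0,2\}^\ell$. Thus $W$ is degenerate if and only if the PARTITION instance has a solution.

(ii) We first note that, for $B\subseteq E$ and $I\subseteq U$,
$$
\operatorname{rank}H_{B,I}\le\text{the largest number of node-disjoint excursions from }I\text{ to }B. \tag{16}
$$
Indeed, delete the arcs leaving sensor nodes. By Menger's theorem, the right side is the size of a set $Z$ of nodes meeting every path from $I$ to $B$. Splitting each path at its first node in $Z$ factors $H_{B,I}$ through $\mathbb R^Z$. In particular, without a linking, $\operatorname{rank}H<d$.

Suppose now that a linking exists. For $S\subseteq E$, let $H^{[S]}$ be the matrix $H_S$ with one more row, the sum of the rows of $H$ outside $S$. The set $\mathcal P$ is the relative interior of a product of simplices, and the minors of all the matrices $H^{[S]}$ are polynomials on it. Call a prior *generic* if none of these minors vanishes at it, apart from those that vanish identically on $\mathcal P$. The remaining priors form a proper algebraic subset.

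Suppose that there are $j$ node-disjoint excursions from $I$ to $E$, at most one of which ends outside $S$. The closure of $\mathcal P$ contains a prior that follows these excursions with probability one. For that prior, $H^{[S]}$ has a $j\times j$ minor equal to $\pm1$ with columns in $I$. This minor does not vanish identically on $\mathcal P$. Hence, for every generic prior, the columns of $H^{[S]}$ in $I$ have rank at least $j$. Taking $S=E$ and the linking shows that $\operatorname{rank}H=d$ for generic priors.

Assume that a generic prior has $\kappa(w)=0$ for some $w\in W$, with minimizing vector $z$. Put $S=\operatorname{supp}w$, $I=\operatorname{supp}z$ and $j=\operatorname{rank}H_{S,I}$. Then $j<|I|=\operatorname{rank}H_{E,I}$, so some $b\notin S$ satisfies $\operatorname{rank}H_{S\cup\{b\},I}=j+1$. By (16) and the preceding paragraph, the columns of $H^{[S]}$ in $I$ have rank at least $j+1$.

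On the other hand, $s_I(w)=0$ means that
$$
\sum_{b\notin S}H_{bi}=\sum_{b\in S}(w_b-1)H_{bi}\qquad(i\in I).
$$
On these columns, the added row is thus a combination of the rows in $S$, and the rank is $j$. This contradiction shows that $W$ is nondegenerate. ∎

**Remark 1.** In part (ii), the transition probabilities at different times vary independently, as is allowed in (3). The statement does not cover smaller families, such as time-invariant priors. Theorems 1–3 apply to every prior.

## VI. Conclusion

We have determined the optimal set of the Schrödinger bridge problem with incomplete information for all feasible data. Observability is necessary and sufficient for uniqueness on regular data. Uniqueness on all data and uniform stability are both equivalent to the stronger condition that the polytope $W$ be nondegenerate. Under this condition the solution is Hölder continuous in the readings with the optimal exponent 1/2, and the estimated source changes at most linearly under small relative errors in the prior.

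Our estimates compare feasible data sets, and priors with the same zero pattern. Errors that destroy feasibility or change the pattern are not covered, and would require a relaxed form of the observation constraints.

## Appendix I. Proof of Proposition 1

*Existence for (5).* If an admissible triple exists, replacing its first component by $\mathbf 1$ gives one of finite cost. The pairs $(y,N)$ satisfying (4) form a compact set, and $v=H\eta$ ranges over a closed cone. The cost is lower semicontinuous in $(v,y,N)$ and tends to infinity with $\|v\|$, uniformly in $(y,N)$. So the minimum is attained.

*From excursions to plans.* For excursion masses $f\ge0$, let $F(o)$ be the total mass leaving the origin $o$, and let $o(\gamma)$ be the origin of $\gamma$. Define a triple $\xi(f)$ by letting $\eta_i$ be the mass leaving source $i$, $y_b$ the mass going from all sources to $b$, and $N_{ab}$ the mass going from $a$ to $b$.

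The plan $M[f]$ conserves mass at unobserved nodes with $0<t<T$. Its outflow and inflow at sensor nodes are the left sides of (4). Hence $M[f]$ is feasible if and only if $\xi(f)$ is admissible.

Put
$$
K(f)=\sum_\gamma\mathcal D\big(f(\gamma)\,|\,F(o(\gamma))R(\gamma)\big).
$$
For a plan $M$ on $\Gamma$, write $M_t=\operatorname{diag}(\mu_t)P_t$ with $\mu_t=M_t\mathbf 1$ and $P_t$ row-stochastic, using the rows of $A_t$ where $\mu_t$ vanishes. Let $P(\gamma)$ be the product of these probabilities along $\gamma$. For $M=M[f]$, summing over arcs gives $J(M)=\sum_\gamma f(\gamma)\log(P(\gamma)/R(\gamma))$. Both $P$ and $R$ sum to one over the excursions from each origin, so
$$
K(f)-J(M[f])=\sum_\gamma\mathcal D\big(f(\gamma)\,|\,F(o(\gamma))P(\gamma)\big)\ge0. \tag{17}
$$

*From plans to excursions.* Given a feasible $M$, set $f^M(\gamma)=\mu(o(\gamma))P(\gamma)$, where $\mu(t,i)=(\mu_t)_i$. At an unobserved node with $0<t<T$, iterate $\mu_t=P_{t-1}^\top\mu_{t-1}$ backwards until an origin is met. This expresses the mass at the node as the sum of $\mu(o)P(\cdot)$ over the initial pieces of excursions leading to it. The continuations of any piece have total $P$-weight one.

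It follows that $M[f^M]=M$. In particular $\xi(f^M)$ is admissible, and $K(f^M)=J(M)$ by (17). If $M$ is positive on every arc of $\Gamma$, then $f^M>0$, so $\xi(f^M)$ has $y>0$.

*Comparison of the costs.* The log-sum inequality states that $\sum_\gamma\mathcal D(p_\gamma|q_\gamma)\ge\mathcal D(\sum_\gamma p_\gamma|\sum_\gamma q_\gamma)$. When the left side is finite, equality holds exactly if $p$ is a multiple of $q$.

Apply it in $K(f)$ to the excursions from $a$ to $b$, for each pair $(a,b)$. Apply it also to the excursions from all sources to $b$, for each $b\in E$. The remaining terms, from a source to $\partial$, are nonnegative and vanish exactly when $f(\gamma)=\eta_iR(\gamma)$. Therefore
$$
K(f)\ge\Phi(\xi(f)),\quad\text{with equality if and only if }f=f_{\xi(f)}. \tag{18}
$$

Let $\xi$ minimize (5), with ratio $w$. By Lemma 1, the mass of $f_\xi$ leaving source $i$ is $\eta_i(1-s_i(w))=\eta_i$. The components $y$ and $N$ are reproduced by (6), so $\xi(f_\xi)=\xi$. Thus $M[f_\xi]$ is feasible and has source vector $\eta$.

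For every feasible $M$, (17) and (18) give
$$
J(M[f_\xi])\le K(f_\xi)=\Phi(\xi)\le\Phi(\xi(f^M))\le K(f^M)=J(M).
$$
Hence $M[f_\xi]$ is optimal and the two minima agree. If $M$ is optimal, equality holds throughout. Then $\xi(f^M)$ minimizes (5), and $M=M[f_{\xi(f^M)}]$ by (18). ∎

## Appendix II. Proof of Proposition 2

The two priors have the same graph and the same admissible triples. An excursion has at most $T$ arcs, so the entries of $\hat H$ and $\hat G$ are within a factor $e^\theta$ of those of $H$ and $G$.

Let $\hat\xi$ be the minimizer of $\hat\Phi$ with source vector $\hat\eta$, and let $\hat w$ be its ratio with respect to $\hat H$. With $v=H\eta$ and $\hat v=\hat H\eta$, the difference of the two costs is
$$
\Delta(\xi)=\Phi(\xi)-\hat\Phi(\xi)=\sum_{a,b}N_{ab}\log\frac{\hat G_{ab}}{G_{ab}}+\sum_by_b\log\frac{\hat v_b}{v_b}+\mathbf 1^\top(v-\hat v).
$$
Optimality of $\hat\xi$ gives
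$$
\varepsilon:=\Phi(\hat\xi)-\Phi(\xi^*)\le\Delta(\hat\xi)-\Delta(\xi^*).
$$

Consider the segment from $\xi^*$ to $\hat\xi$. Omit the indices $b$ for which $v_b$, and hence $y_b$, vanishes on all of it. The function $\Delta$ is continuous on the segment and differentiable at its interior points. Its partial derivatives in $N_{ab}$ and $y_b$ are at most $\theta$ in absolute value.

On the segment we have $y\le(w^*+e^\theta\hat w)\odot v$. By Lemma 1, $H^\top w^*\le\mathbf 1$ and $H^\top\hat w\le e^\theta\mathbf 1$. Hence $\sum_bH_{bi}y_b/v_b\le1+e^{2\theta}$, and
$$
\begin{aligned}
\Big|\frac{\partial\Delta}{\partial\eta_i}\Big|
&\le\sum_by_b\Big|\frac{\hat H_{bi}}{\hat v_b}-\frac{H_{bi}}{v_b}\Big|+e^\theta-1\\
&\le(e^{2\theta}-1)(1+e^{2\theta})+e^\theta-1\le6\theta,
\end{aligned}
$$
where we used $\theta\le\kappa/36\le1/36$.

Integrate along the segment, and use Lemma 2, inequality (10) and $\kappa\le1$. This yields
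$$
\varepsilon\le4\theta\sqrt{m\varepsilon}+\frac{6\theta}{\kappa}\big(8\sqrt{m\varepsilon}+3\varepsilon\big)\le\frac{52\theta}{\kappa}\sqrt{m\varepsilon}+\frac\varepsilon2 .
$$
So $\sqrt\varepsilon\le104\,\theta\sqrt m/\kappa\le3\sqrt m$. A second use of Lemma 2 and (10) gives
$$
\kappa\|\hat\eta-\eta^*\|\le8\sqrt{m\varepsilon}+3\varepsilon\le17\sqrt{m\varepsilon}\le1768\,m\theta/\kappa ,
$$
which proves the claim. ∎

## References

[1] R. K. Ahuja, T. L. Magnanti and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[2] Y. Alexandr. Logarithmic Voronoi polytopes for discrete linear models. arXiv:2112.14384.

[3] R. Chandrasekaran, S. N. Kabadi and K. G. Murty. Some NP-complete problems in linear programming. *Operations Research Letters*, 1(3), 1982.

[4] Y. Chen, T. T. Georgiou and M. Pavon. Stochastic control liaisons: Richard Sinkhorn meets Gaspard Monge on a Schrödinger bridge. *SIAM Review*, 63, 2021.

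[5] D. Duan, H. Lyu and W. Powell. Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.

[6] M. E. Dyer. The complexity of vertex enumeration methods. *Mathematics of Operations Research*, 8, 1983.

[7] S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis*, 54, 2022.

[8] A. Eldesoukey and T. T. Georgiou. Schrödinger's control and estimation paradigm with spatio-temporal distributions on graphs. arXiv:2312.05679.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979. The result on PARTITION is due to [13].

[10] R. Gentleman and C. J. Geyer. Maximum likelihood for interval censored data: consistency and computation. *Biometrika*, 81, 1994.

[11] F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10, 1985.

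[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.

[14] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11, 1983.

[15] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems*, 34, 2014.

[16] B. G. Lindsay and K. Roeder. Uniqueness of estimation and identifiability in mixture models. *Canadian Journal of Statistics*, 21, 1993.

[17] M. Mascherpa, I. Haasler, B. Ahlgren and J. Karlsson. Estimating pollution spread in water networks as a Schrödinger bridge problem with partial information. *European Journal of Control*, 74, 2023.

[18] M. Mascherpa, V. Molnö, C. S. Kallesøe and J. Karlsson. A proximal approach to the Schrödinger bridge problem with incomplete information and application to contamination tracking in water networks. arXiv:2604.06078.

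[19] S. Poljak. On the generic dimension of controllable subspaces. *IEEE Transactions on Automatic Control*, 35, 1990.

[20] Y. Vardi, L. A. Shepp and L. Kaufman. A statistical model for positron emission tomography. *Journal of the American Statistical Association*, 80, 1985.

[21] R. Yao, Y.-H. Kim and G. Schiebinger. Quantitative stability of many-marginal Schrödinger bridge. arXiv:2604.15191.
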